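# The Exact Limit to Regression Estimation from Ergodic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nobel (1999) proved that no regression scheme is consistent for every stationary ergodic process in the unit square. We determine how close to consistency a scheme can come. An asymptotic $L_1$ error of at most $c$ can be guaranteed for all such processes if and only if
$$c\ \ge\ \tfrac12\sin d=0.336806\ldots,\qquad\text{where } d=\cos d .$$
The threshold is the same for guarantees in probability and with probability one. We also find the optimal guarantee as a function of the mean response. For square integrable responses, the optimal multiple of the standard deviation is $1/\sqrt2$. The proofs combine the solution of two deterministic games with a general theorem that identifies the achievable guarantees, under convex Lipschitz losses, with inequalities for finite martingales.

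*Key words and phrases.* Regression, ergodic processes, minimax error, martingale inequalities, reduction arguments.

## 1 Introduction

Since the work of Stone (1977) it has been known that a single nonparametric procedure can estimate the regression function of every bounded i.i.d. process. Under dependence, consistency theorems usually require some prior information. Steinwart, Hush and Scovel (2009) obtain consistency of support vector machines from a law of large numbers, with regularization parameters that depend on the process. For general ergodic processes, Yakowitz, Györfi, Kieffer and Morvai (1999) assume a known Lipschitz constant for the regression function. Morvai, Kulkarni and Nobel (1999) assume known bounds on its variation.

Some restriction is necessary. Adams and Nobel (1998) ruled out universal density estimation from ergodic processes. Building on their construction, Nobel (1999) ruled out universal regression estimation and classification, even for binary responses. He reports that Adams (1997) found the regression result independently, and that Adams also showed that density estimation fails for Bernoulli transformations. Morvai *et al.* (1999) proved a counterpart for individual sequences. Hanneke (2021) adapted Nobel's argument to noiseless learning from nonstationary processes. For related testing problems see Nobel (2006) and Yao (2026).

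These theorems say that the error cannot always be driven to zero. They do not say how small it can be made. If the response lies in $[0,1]$, the constant estimate $1/2$ has error at most $1/2$. The counterexamples of Nobel (1999) and Morvai *et al.* (1999) oppose the regression function $1/2$ to rapidly oscillating functions $g$. Since $(g+1/2)/2$ is within $1/4$ of both, such a comparison cannot exclude an error of $1/4$. This leaves a quantitative question.

> What is the smallest asymptotic error that one regression scheme can guarantee for all stationary ergodic processes?

For the $L_1$ error the answer is $\frac12\sin d$, where $d$ is the fixed point of the cosine. Theorem 1 proves this, together with a refinement that depends on the mean response. Theorem 2 gives the answer for responses with finite variance. Both are derived from Theorem 3, which characterizes the achievable guarantees for a general class of losses. To our knowledge, neither the upper nor the lower bounds have appeared before.

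Section 2 states the results and describes the method. Section 3 contains the proofs.

## 2 Statement of Results

Covariates take values in $[0,1]$. By Borel isomorphism, the results hold equally for any uncountable standard Borel covariate space.

### 2.1 Regression Estimation

Let $\{(X_i,Y_i)\}$ be stationary and ergodic, with generic pair $(X,Y)$. Let $\mu$ be the distribution of $X$, and let $g^*(x)=E(Y|X=x)$. A *regression scheme* is a sequence of Borel functions $\hat g_n(x)=\hat g_n(x:X_1,Y_1,\ldots,X_n,Y_n)$. Its error is
$$L_n=\int|\hat g_n-g^*|\,d\mu .$$
The scheme is *weakly $c$-accurate* for the process if $P\{L_n>c+\epsilon\}\to0$ for every $\epsilon>0$. It is *strongly $c$-accurate* if $\limsup_n L_n\le c$ with probability one.

Let $\mathcal Q_0$ be the family of stationary ergodic processes with $X_i,Y_i\in[0,1]$. For this family we may truncate every estimate to $[0,1]$. Theorem 1 of Nobel (1999) then says that no scheme is weakly $0$-accurate throughout $\mathcal Q_0$.

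The function
$$G(z)=\arcsin z-\sqrt{1-z^2},\qquad -1\le z\le 1,$$
increases strictly from $-\pi/2$ to $\pi/2$. For $|m|<1$ let $C(m)$ be the root in $(0,1-|m|)$ of
$$G(C-m)+G(C+m)=0. \tag{1}$$
There is exactly one root, because the left side increases in $C$, is negative at $0$, and is positive at $1-|m|$. Put $C(\pm1)=0$ and
$$\gamma(p)=\tfrac12\,C(2p-1),\qquad 0\le p\le1 .$$
We show in Section 3 that $\gamma$ is continuous, concave and symmetric about $1/2$. As $G(\sin t)=t-\cos t$ for $|t|\le\pi/2$, its maximum is $\gamma(1/2)=\frac12\sin d$.

**Theorem 1**

*(a) There is a regression scheme that is strongly $\gamma(EY)$-accurate for every process in $\mathcal Q_0$.*

*(b) Let $B:[0,1]\to[0,\infty)$ be continuous, with $B(p)<\gamma(p)$ for some $p$. Then no regression scheme is weakly $B(EY)$-accurate for every process in $\mathcal Q_0$.*

*In particular, a scheme that is weakly, or strongly, $c$-accurate throughout $\mathcal Q_0$ exists if and only if $c\ge\frac12\sin d$.*

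**Remark:** Call a process a *Bernoulli shift* if $(X_i,Y_i)=F(\xi_i,\xi_{i-1},\ldots)$ for a measurable $F$ and an i.i.d. sequence $\{\xi_i\}$. Such processes are ergodic. The processes used for (b) are Bernoulli shifts whose responses are binary and, taken by themselves, i.i.d.

The theorem also gives numerical bounds for the modes of convergence considered by Nobel.

**Corollary 1** *For $p\ge1$ and $c<\frac12\sin d$, no scheme is weakly $c$-accurate throughout $\mathcal Q_0$ when the error is measured in the $L_p(\mu)$ norm. Moreover, for every scheme there is a process in $\mathcal Q_0$ such that*
$$\limsup_{n\to\infty}P\Big\{\mu\{|\hat g_n-g^*|>\tfrac16\}>\tfrac15\Big\}>0 .$$

**Proof:** The $L_p$ norm dominates the $L_1$ norm. If the second assertion failed, the truncated scheme would be weakly $c$-accurate throughout $\mathcal Q_0$ with $c=\frac16+\frac56\cdot\frac15=\frac13<\frac12\sin d$. □

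For unbounded responses the natural unit is the standard deviation $\sigma(Y)$.

**Theorem 2** *There is a regression scheme that is strongly $\sigma(Y)/\sqrt2$-accurate for every stationary ergodic process with $EY^2<\infty$. If $0\le c<1/\sqrt2$, no scheme is weakly $c\,\sigma(Y)$-accurate for every such process.*

### 2.2 General Losses

Let responses and estimates take values in a closed convex set $K\subseteq\mathbb R^q$, and assume $E\|Y\|^2<\infty$. A *loss* is a Lipschitz function $\varphi:K\times K\to[0,\infty)$ that is convex in its first argument. If $K$ is unbounded we also require $\varphi(a,z)\ge\|a-z\|$. Accuracy is defined as before, with
$$L_n=\int\varphi(\hat g_n,g^*)\,d\mu .$$
Examples are $|a-z|$ on $\mathbb R$, and $|a-z|^p$ on $[0,1]$ for $p\ge1$. Another is $\max_i z_i-\langle a,z\rangle$ on a simplex, which gives the excess risk of a randomized classification rule.

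A *benchmark* is a nonnegative function $B[Z,Y]$ of the joint distribution of a square integrable pair $(Z,Y)\in K\times K$. We require it to be continuous under weak convergence accompanied by convergence of second moments. A scheme *meets $B$*, weakly or strongly, for a process if it is $B[g^*(X),Y]$-accurate in that sense. The permitted error may thus depend on the distribution of the response, the noise level, or the strength of the signal.

A *finite model* consists of random variables $V_0,\ldots,V_h$ and $Y\in K$, each taking finitely many values, such that $V_j$ is a function of $V_{j+1}$. The values of $V_j$ with positive probability are the *nodes* at level $j$, and the nodes at level $h$ are the *leaves*. For a leaf $\ell$ and a node $v$ at level $j$, write $\ell\succeq v$ if $V_h=\ell$ implies $V_j=v$. Let $M_j=E(Y|V_j)$. For a map $f$ from the leaves to $K$ define
$$R_j(f)=\sum_v P\{V_j=v\}\,\max_{\ell\succeq v}\varphi\big(f(\ell),M_j(v)\big). \tag{2}$$

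**Theorem 3** *For any loss and any benchmark $B$, the following are equivalent.*

*(i) Some scheme meets $B$ strongly for every stationary ergodic process.*

*(ii) In every finite model there is an $f$ with $R_j(f)\le B[M_j,Y]$ for $j=0,\ldots,h$.*

*(iii) Some scheme meets $B$ weakly for every Bernoulli shift.*

*If (ii) fails in a given model, then every scheme fails to meet $B$ weakly for some Bernoulli shift whose responses are i.i.d. copies of the variable $Y$ of that model.*

Theorem 3 expresses the optimal constant for squared error as $\sup\min_f\max_jR_j(f)$, with the supremum taken over finite models and $\varphi(a,z)=(a-z)^2$. We have not evaluated this constant.

In our counterexamples the covariate distribution may be singular. Also, the probability of a large error may be small, although it does not tend to zero. The following question is therefore not settled here.

> Does the threshold in Theorem 1 decrease if $X$ is required to have a density, or if only $\limsup_n EL_n$ is to be bounded?

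### 2.3 Method of Proof

The histogram estimates at all dyadic resolutions form a martingale under the empirical distribution. Ergodicity makes each fixed resolution reliable eventually, but gives no indication of which ones are reliable at time $n$. The scheme of Theorem 3 therefore seeks one function that is close to all the histograms. The maximum in (2) is needed because $\mu$ may differ greatly from the empirical distribution inside a cell. For the absolute loss, the scheme amounts to solving a linear program approximately.

For the converse we encode the levels of a finite model, one after another, in the digits of the covariate. After each level we append further digits, chosen so that the scheme must remain accurate for that level under every continuation that carries no new information about the response. This step, Lemma 3, is a probabilistic form of the locking sequence argument of Blum and Blum (1975). The idea of letting one process imitate another for long periods is taken from the earlier counterexamples, in particular Adams and Nobel (1998).

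To handle arbitrary Borel schemes we use the following result. It combines the continuity of a Borel function on a dense $G_\delta$ set with the theorem of Mycielski (1964) and Kuratowski (1973). See Kechris (1995), Theorems 8.38 and 19.1.

**Theorem A** *Let $F_k:[0,1]^{n_k}\to\mathbb R^q$, $k\ge1$, be Borel functions. There is a set $\mathcal C\subseteq[0,1]$, homeomorphic to $\{0,1\}^{\mathbb N}$, such that the restriction of each $F_k$ to the $n_k$-tuples of distinct points of $\mathcal C$ is continuous.*

To evaluate the constants we use a game of $N$ rounds, played in a compact interval $I$. Player I first chooses a nonempty closed interval $I_0\subseteq I$. In round $t$, Player II announces a sign $s_t\in\{-1,1\}$, and Player I then chooses a nonempty closed interval $I_t\subseteq I_{t-1}$. A *strategy* specifies $I_t=[-a_t,b_t]$ as a function of $s_1,\ldots,s_t$ for $0\le t\le N$.

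The *charge* of a sign $s$ against $J=[-a,b]$ is $\chi(J,s)=\max_{z\in J}(-sz)$. It equals $a$ if $s=1$ and $b$ if $s=-1$. Put
$$S=\sum_{t=1}^N s_t,\qquad \Lambda^+=\sum_{t=1}^N\chi(I_{t-1},s_t),\qquad \Lambda^-=\sum_{t=1}^N\chi(I_t,s_t).$$
Player I pays the total charge plus a function of $S$. The link with (2) is the identity
$$\max_{z\in J}|z-M|=\max_{s=\pm1}\{sM+\chi(J,s)\}. \tag{3}$$
Passing between martingale inequalities and deterministic inequalities is an established technique; see Beiglböck and Nutz (2014) and Rakhlin and Sridharan (2017). The particular games needed here are solved below.

## 3 Proofs of Theorems

We first derive Theorems 1 and 2 from Theorem 3, whose proof is independent of theirs. Until that proof, $\varphi(a,z)=|a-z|$.

**Lemma 1**

*(a) Fix a finite model and constants $c$ and $D$. Suppose that for every even $N$ there is a strategy such that $E(YS+\Lambda^+)\le cN+D$ whenever the signs are functions of $V_h$. Then some $I$-valued $f$ satisfies $\max_jR_j(f)\le c$.*

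*(b) Fix $N$, a number $w$, and functions $\Psi:\mathbb Z\to\mathbb R$ and $\psi:\mathbb Z\to I$. Suppose that for every strategy some sequence of signs gives $\Psi(S)+\Lambda^-\ge w$. Then there are random signs such that, in the model $V_t=(s_1,\ldots,s_t)$, $Y=\psi(S)$, every $f$ satisfies*
$$N\max_tR_t(f)\ \ge\ w+E\big(YS-\Psi(S)\big).$$

**Proof:** (a) Let $(p_0,\ldots,p_h)$ be a rational probability vector, and take an even $N$ for which every $Np_j$ is an integer. Divide the rounds into consecutive blocks of lengths $Np_0,\ldots,Np_h$. In a round $t$ of block $j$, let $s_t$ maximize $sM_j+\chi(I_{t-1},s)$, taking $s_t=1$ in case of a tie. By induction, $s_1,\ldots,s_t$ are functions of $V_j$.

Let $f(V_h)$ be the midpoint of $I_N$. For $t$ in block $j$, the interval $I_{t-1}$ is determined by $V_j$ and contains $f(\ell)$ for every $\ell\succeq V_j$. By (3),
$$R_j(f)\le E\big(s_tM_j+\chi(I_{t-1},s_t)\big)=E\big(s_tY+\chi(I_{t-1},s_t)\big).$$
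Summing over $t$ gives $\sum_jp_jR_j(f)\le c+D/N$.

Letting $N\to\infty$, we find that $\min_f\sum_jp_jR_j(f)\le c$, the minimum being over $I$-valued $f$. By continuity this holds for every probability vector. Each $R_j$ is continuous and convex, so the minimax theorem gives (a).

(b) The strategies form a compact convex subset of a Euclidean space, and for each sign sequence the payment is affine in the strategy. By the minimax theorem there is a distribution of signs with $E(\Psi(S)+\Lambda^-)\ge w$ for every strategy.

Consider the resulting model. Since $M_t\in I$, truncating $f$ to $I$ does not increase any $R_t(f)$, so we may assume that $f$ is $I$-valued. If $(s_1,\ldots,s_t)$ is a node, let $I_t$ be the convex hull of $\{f(\ell):\ell\succeq(s_1,\ldots,s_t)\}$. Otherwise let $I_t=I_{t-1}$. This defines a strategy, and (3) gives
$$R_t(f)\ge E\big(s_tM_t+\chi(I_t,s_t)\big)=E\big(s_tY+\chi(I_t,s_t)\big).$$
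Summing over $t=1,\ldots,N$ proves (b). □

Next we record the properties of $C$. We have $G'(z)=\sqrt{(1+z)/(1-z)}$. For $|m|<1$ put
$$x_0=G'(C(m)-m),\qquad y_0=G'(C(m)+m),\qquad \kappa=\frac{y_0-x_0}{y_0+x_0}.$$
The implicit function theorem applied to (1) gives $C'(m)=-\kappa\in(-1,1)$. Hence $C(m)+m$ is strictly increasing and $C(m)-m$ is strictly decreasing. It follows that $y_0/x_0$, and with it $\kappa$, is strictly increasing in $m$. Thus $C$ is strictly concave. It is even by (1), and it is continuous at $\pm1$ because $0\le C(m)\le1-|m|$.

**Lemma 2** *Let $I=[-1,1]$ and $|m|<1$. There is a constant $D=D(m)$ such that the following hold for every $N$.*

*(a) Some strategy satisfies $|\kappa N+S|+\Lambda^+\le N(C(m)+\kappa m)+D$ for every sequence of signs.*

*(b) For every strategy, some sequence of signs gives $|\kappa N+S|+\Lambda^-\ge N(C(m)+\kappa m)-D$.*

**Proof:** It suffices to consider large $N$. Let $\delta=(x_0+y_0)/N$. All implied constants below depend only on $m$. Define
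$$x_t=x_0-\delta\,\#\{i\le t:s_i=1\},\qquad y_t=y_0-\delta\,\#\{i\le t:s_i=-1\}.$$
Then
$$x_t+y_t=\delta(N-t),\qquad y_N-x_N=\delta(\kappa N+S).$$
We must compare $|y_N-x_N|+\delta\Lambda^\pm$ with
$$v=\delta N(C(m)+\kappa m)=x_0(C(m)-m)+y_0(C(m)+m),$$
up to an error $O(\delta)$.

For $z>0$ let
$$u(z)=\frac{z^2-1}{z^2+1},\qquad H(z)=G(u(z)),\qquad U(z)=zu(z)-H(z).$$
The function $u$ is the inverse of $G'$. It is increasing and satisfies $u(1/z)=-u(z)$. Differentiation gives
$$H'(z)=\frac4{(z+1/z)^2}>0,\qquad U'(z)=u(z).$$
By (1),
$$H(x_0)+H(y_0)=0,\qquad U(x_0)+U(y_0)=v. \tag{4}$$
If $x,y>0$ and $xy=1$, direct calculation gives
$$
\begin{gathered}
u(y)=-u(x)=\frac{y-x}{x+y},\qquad H'(x)=H'(y)=\frac4{(x+y)^2},\\
H(x)+H(y)=-\frac4{x+y},\qquad U(x)+U(y)=x+y .
\end{gathered}\tag{5}
$$

Since $u(x_0)+u(y_0)=2C(m)>0$, we have $x_0y_0>1$. Let $\tau$ be the first round with $x_\tau y_\tau\le1$, and write $(x,y)=(x_\tau,y_\tau)$. For $t<\tau$ we have $x_t>1/y_0$ and $y_t>1/x_0$. Hence, for large $N$, the points $(x_t,y_t)$ with $t\le\tau$ lie in a fixed compact subset of $(0,\infty)^2$. In particular $\tau<N$ and $xy=1+O(\delta)$, so the identities (5) hold at $(x,y)$ up to $O(\delta)$.

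Let $z_t$ be the coordinate that moved in round $t$. That is, $z_t=x_t$ if $s_t=1$, and $z_t=y_t$ otherwise. Sums over the rounds of each sign are Riemann sums of mesh $\delta$. Therefore (4) and (5) give, for every sequence of signs,
$$\delta\sum_{t=1}^\tau u(z_t)=v-(x+y)+O(\delta),\qquad \delta\sum_{t=1}^\tau H'(z_t)=\frac4{x+y}+O(\delta). \tag{6}$$

(a) Player I takes $I_t=[-u(x_t),u(y_t)]$ for $t<\tau$. These intervals are nested, and they are nonempty because $x_ty_t>1$. For $t\ge\tau$ Player I takes $I_t=\{e\}$, where
$$e=u(y_{\tau-1})=\frac{y-x}{x+y}+O(\delta).$$
For $t\le\tau$ we have $\chi(I_{t-1},s_t)=u(z_t+\delta)$. By (6), these rounds contribute $v-(x+y)+O(\delta)$ to $\delta\Lambda^+$.

Put $\Delta=\delta\sum_{t>\tau}s_t$, so that $|\Delta|\le x+y$. The remaining rounds and the terminal payment together contribute
$$|y-x+\Delta|-e\Delta .$$
This is convex in $\Delta$, and equals $x+y+O(\delta)$ at both endpoints $\Delta=\pm(x+y)$. The total is therefore at most $v+O(\delta)$.

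(b) Given a strategy, define for $0\le t\le\tau$
$$\alpha_t=\frac{u(x_t)-a_t}{H'(x_t)},\qquad \beta_t=\frac{u(y_t)-b_t}{H'(y_t)},\qquad \rho_t=\max(\alpha_t,\beta_t).$$
For these $t$, Player II takes $s_{t+1}=1$ if $\alpha_t\le\beta_t$, and $s_{t+1}=-1$ otherwise. The sign $s_{\tau+1}$ is then repeated until the end.

Suppose $t<\tau$ and $s_{t+1}=1$. Then $y_{t+1}=y_t$ and $b_{t+1}\le b_t$, so $\beta_{t+1}\ge\beta_t=\rho_t$. The other sign is symmetric. Thus $\rho_t$ is nondecreasing. Write $\rho=\rho_\tau$, and note that $\rho=O(1)$. For $1\le t\le\tau$ we have $\alpha_t,\beta_t\le\rho$, and hence
$$\chi(I_t,s_t)\ge u(z_t)-\rho H'(z_t).$$
By (6), the first $\tau$ rounds contribute to $\delta\Lambda^-$ at least
$$v-(x+y)-\frac{4\rho}{x+y}+O(\delta). \tag{7}$$

By symmetry we may assume that $s_{\tau+1}=1$, so that $\rho=\beta_\tau$. Every later charge satisfies
$$a_t\ge-b_t\ge-b_\tau=\rho H'(y)-u(y),$$
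and $|y_N-x_N|=2y$. By (5), the remaining rounds and the terminal payment contribute at least
$$(x+y)\big(\rho H'(y)-u(y)\big)+2y=(x+y)+\frac{4\rho}{x+y}+O(\delta).$$
Adding (7) gives $v+O(\delta)$. □

**Proof of Theorem 1:** Replacing $Y$ by $2Y-1$, we work with $K=I=[-1,1]$ and with $C$ in place of $\gamma$. The function $B$ is rescaled in the same way.

(a) Consider a finite model with $EY=m$. If $|m|=1$ then $Y$ is constant, and $f=Y$ gives $R_j(f)=0$ for all $j$. If $|m|<1$, use the strategy of Lemma 2(a). Since $YS\le|\kappa N+S|-\kappa NY$,
$$E(YS+\Lambda^+)\le NC(m)+D .$$
By Lemma 1(a), every finite model therefore satisfies
$$\min_f\max_jR_j(f)\le C(EY). \tag{8}$$
Theorem 3, with the benchmark $C(EY)$, gives the required scheme.

(b) Suppose that $B(m)<C(m)$. Then $|m|<1$. Apply Lemmas 2(b) and 1(b) with $\Psi(S)=|\kappa N+S|$. Take $Y=1$ if $\kappa N+S\ge0$, and $Y=-1$ otherwise, so that $YS-\Psi(S)=-\kappa NY$. For each $N$ we obtain a model with binary response and mean $m_N=EY$ in which
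$$\min_f\max_tR_t(f)\ \ge\ C(m)+C'(m)(m_N-m)-D/N. \tag{9}$$

By (8) and (9), the tangent to $C$ at $m$ exceeds $C$ at the point $m_N$ by at most $D/N$. Strict concavity and continuity force $m_N\to m$. The right side of (9) then tends to $C(m)$, while $B(m_N)\to B(m)<C(m)$. Thus condition (ii) of Theorem 3 fails for large $N$. This proves (b) and the Remark. □

**Proof of Theorem 2:** Take $K=\mathbb R$ and $I=[-2,2]$. Let $N$ be even, $\delta=2/N$ and $\tau=N/2$. Define
$$x_t=1-2\delta\,\#\{i\le t:s_i=1\},\qquad y_t=1-2\delta\,\#\{i\le t:s_i=-1\},$$
and again let $z_t$ be the coordinate that moved in round $t$. Put
$$e=\delta\sum_{t\le\tau}s_t,\qquad \Delta=\delta\sum_{t>\tau}s_t .$$
Then $y_\tau=-x_\tau=e$, $|\Delta|\le1$ and $\delta S=e+\Delta$. Riemann sums of mesh $2\delta$ give
$$\delta\sum_{t=1}^\tau z_t=\frac{1-e^2}2+O(\delta). \tag{10}$$

Let Player I take $I_t=[-x_t,y_t]$ for $t\le\tau$, and $I_t=\{e\}$ afterwards. By (10),
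$$\frac{(\delta S)^2}2+\delta\Lambda^+=\frac{(e+\Delta)^2}2+\frac{1-e^2}2-e\Delta+O(\delta)\le1+O(\delta).$$
Consider a finite model with $EY=0$ and $EY^2=2$. Since $\delta YS\le Y^2/2+(\delta S)^2/2$, we get $E(YS+\Lambda^+)\le N+O(1)$. Lemma 1(a) gives an $f$ with $\max_jR_j(f)\le1=\sigma(Y)/\sqrt2$. An affine change of $Y$ extends this bound to every model with nonconstant response, and the constant case is trivial. Theorem 3 now gives the first assertion.

For the second, fix a strategy. Let Player II play as in Lemma 2(b), now with $\alpha_t=x_t-a_t$ and $\beta_t=y_t-b_t$. As before, $\max(\alpha_t,\beta_t)$ is nondecreasing for $t\le\tau$. Denote its value at $\tau$ by $\rho$. By (10), the first $\tau$ rounds contribute at least $(1-e^2)/2-\rho+O(\delta)$ to $\delta\Lambda^-$.

If $s$ is the repeated final sign, then $\Delta=s$ and every later charge is at least $\rho-se$. Therefore
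$$\frac{(\delta S)^2}2+\delta\Lambda^-\ \ge\ \frac{(e+s)^2}2+\frac{1-e^2}2-se+O(\delta)=1+O(\delta).$$
Apply Lemma 1(b) with $\Psi(S)=\delta S^2/2$ and $Y=\delta S$. Then $YS-\Psi(S)=NY^2/4$, and we obtain a model in which
$$\min_f\max_tR_t(f)\ \ge\ \frac12+\frac{\sigma(Y)^2}4-O(1/N)\ \ge\ c\,\sigma(Y)+\Big(\frac12-c^2\Big)-O(1/N).$$
If $c<1/\sqrt2$, condition (ii) of Theorem 3 fails for the benchmark $c\,\sigma(Y)$ when $N$ is large. □

**Proof of Theorem 3:** Clearly (i) implies (iii).

*(ii) implies (i).* Let $\pi_k$ be the partition of $[0,1]$ into $2^k$ dyadic intervals, with the point $1$ placed in the last cell. Let $\mu_n$ be the empirical distribution of $X_1,\ldots,X_n$.

The sample defines a finite model with $h=n$. Choose an index $i$ uniformly from $\{1,\ldots,n\}$, take $Y_i$ as the response, and let $V_k$ be the cell of $\pi_k$ containing $X_i$. Write $M_{n,k}(A)$ for the average response in an occupied cell $A\in\pi_k$, and $B_{n,k}$ for the benchmark at level $k$ of this model. For a $K$-valued function $f$ that is constant on the cells of $\pi_n$, put
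$$\Phi_n(f)=\max_{0\le k\le n}\Big\{\sum_{A\in\pi_k,\ \mu_n(A)>0}\mu_n(A)\,\sup_{x\in A}\varphi\big(f(x),M_{n,k}(A)\big)-B_{n,k}\Big\}.$$

Condition (ii) supplies a function on the occupied cells of $\pi_n$. For each empty cell, find the smallest occupied dyadic cell containing it, and copy the value from an occupied cell of $\pi_n$ inside that cell. This extension adds no new value to any occupied dyadic cell. Hence $\inf_f\Phi_n(f)\le0$.

Fix in advance a dense sequence of $K$-valued functions constant on the cells of $\pi_n$. Let $\hat g_n$ be its first member with $\Phi_n<1/n$. This is a well-defined Borel scheme, because $\Phi_n(f)$ is continuous in $f$ and Borel in the data.

Now fix a stationary ergodic process, and let $g_k(X)$ be the conditional expectation of $Y$ given the cell of $\pi_k$ containing $X$. By the ergodic theorem, the following hold with probability one for every $k$:

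- No cell of $\mu$-measure zero is ever occupied.
- For every other $A\in\pi_k$, we have $\mu_n(A)\to\mu(A)$, and $M_{n,k}(A)$ tends to the value of $g_k$ on $A$.
- The empirical distribution of the responses in each such cell converges to the conditional distribution of $Y$, weakly and with second moments.

Consequently $B_{n,k}\to B[g_k(X),Y]$. Since $\varphi$ is nonnegative and Lipschitz, for each fixed $k$ we have
$$\int\varphi(\hat g_n,g_k)\,d\mu\le(1+o(1))(B_{n,k}+1/n)+o(1).$$
It follows that
$$\limsup_nL_n\le B[g_k(X),Y]+\mathrm{Lip}(\varphi)\int\|g_k-g^*\|\,d\mu .$$
By martingale convergence, $g_k\to g^*$ in $L_2(\mu)$. Letting $k\to\infty$ proves (i).

*(iii) implies (ii).* Fix a finite model, and let $\mathcal Y$ be the set of values of its response. We assume only that a scheme $\{\hat g_n\}$ meets $B$ weakly for all Bernoulli shifts whose responses are i.i.d. copies of this response. The argument will therefore prove the last assertion of the theorem as well.

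Apply Theorem A to the functions
$$(x,x_1,\ldots,x_n)\mapsto\hat g_n(x:x_1,y_1,\ldots,x_n,y_n),\qquad n\ge1,\quad y_1,\ldots,y_n\in\mathcal Y .$$
All covariates below lie in the resulting set $\mathcal C$, whose points we identify with infinite binary sequences.

Let $\xi_i=(\xi_i^1,\xi_i^2,\ldots)$, $i\in\mathbb Z$, where the $\xi_i^k$ are independent and uniform on $[0,1]$. Call $\{\xi_i^k\}_{i\in\mathbb Z}$ the $k$th *stream*. Generate $Y_i$ from $\xi_i^1$, with the distribution prescribed by the model. These responses remain fixed throughout.

A *word process* is a sequence $W_i=F(\xi_i,\xi_{i-1},\ldots)$ of binary words of a fixed finite length, where $F$ is Borel and uses finitely many streams. A word process $W'$ is a *neutral extension* of $W$ if each $W_i$ is a prefix of $W_i'$, and the conditional distribution of $Y_0$ given $W_0'$ equals that given $W_0$. This relation is transitive.

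The *completion* of $W$ is the covariate process obtained by appending to $W_i$ the binary digits of $\xi_i^k$, where $k>1$ is an unused stream. Together with the responses it forms a Bernoulli shift, whose distribution does not depend on $k$. Let $L_n(W)$ denote the error of the scheme on this process.

The completions of all neutral extensions of $W$ have a common regression function and a common benchmark, namely
$$g_W(x)=E(Y_0\mid W_0\text{ is a prefix of }x),\qquad B_W=B[E(Y_0|W_0),Y_0].$$

**Lemma 3** *For every word process $W$ and all $\epsilon,\eta>0$, there are a neutral extension $W'$ of $W$ and an integer $n'$ such that*
$$P\{L_n(W'')>B_W+\epsilon\}\le\eta$$
*for every $n\ge n'$ and every neutral extension $W''$ of $W'$.*

**Proof:** Consider covariate processes $X'_i=F(\xi_i,\xi_{i-1},\ldots)\in\mathcal C$ that have $W_i$ as a prefix. For such a process put
$$\tilde L_n(X')=\int\varphi(\hat g_n,g_W)\,d\mu',$$
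where $\hat g_n$ is computed from $(X'_i,Y_i)_{i=1}^n$ and $\mu'$ is the distribution of $X_0'$.

Let $X$ be the completion of a neutral extension of $W$, and suppose that for some $n$
$$P\{\tilde L_n(X)>B_W+\epsilon\}>\eta. \tag{11}$$
We claim that, for all large $r$, (11) holds for every $X'$ such that each $X'_i$ agrees with $X_i$ in its first $r$ digits.

If not, there are processes $X^{(r)}$ violating (11) with $X_i^{(r)}\to X_i$ for each $i$. Let $(\bar X,\bar X^{(1)},\bar X^{(2)},\ldots)$ be an independent copy of $(X_0,X_0^{(1)},X_0^{(2)},\ldots)$. Because of the independent digits in the completion, the points $\bar X,X_1,\ldots,X_n$ are distinct almost surely. The choice of $\mathcal C$ then gives
$$\hat g_n\big(\bar X^{(r)}:X_1^{(r)},Y_1,\ldots,X_n^{(r)},Y_n\big)\to\hat g_n\big(\bar X:X_1,Y_1,\ldots,X_n,Y_n\big)\quad\text{a.s.}$$
Also $g_W(\bar X^{(r)})=g_W(\bar X)$. Integrating over the independent copy and using Fatou's lemma, we get $\liminf_r\tilde L_n(X^{(r)})\ge\tilde L_n(X)$ almost surely. A second application of Fatou's lemma shows that $X^{(r)}$ satisfies (11) for large $r$. This contradiction proves the claim.

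Suppose now that the lemma is false. We construct neutral extensions $W^{[k]}$ of $W$ and integers $n_k$, starting from $W^{[0]}=W$ and $n_0=0$. Given $W^{[k-1]}$, there are $n_k>n_{k-1}$ and a neutral extension $W''$ of $W^{[k-1]}$ whose completion satisfies (11) with $n=n_k$. Let $W^{[k]}$ consist of the first $r$ digits of that completion, where $r$ exceeds the length of $W''$ and is large enough for the claim. Then $W^{[k]}$ is a neutral extension of $W^{[k-1]}$.

The words $W_i^{[k]}$ increase to an infinite sequence $X_i^*$, and $\{(X_i^*,Y_i)\}$ is a Bernoulli shift. By neutrality and martingale convergence, its regression function is $g_W$ and its benchmark is $B_W$. By the claim, its error exceeds $B_W+\epsilon$ with probability greater than $\eta$ at every $n_k$. This contradicts the assumption on the scheme. □

We return to the proof of Theorem 3. A *selection* is a pair $(j,\zeta)$, where $0\le j\le h$ and $\zeta$ assigns to each node $v$ at level $j$ a leaf $\zeta(v)\succeq v$. Let $T$ be the number of selections. Fix $\epsilon\in(0,1)$ and put
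$$\theta=\epsilon/|\mathcal Y|,\qquad \eta=\theta^2/(2T).$$

*Step 1: encoding the model.* Starting from the empty word $W^{-1}$, we construct word processes $W^0,\ldots,W^h$ such that $W_i^j$ determines a node $V_{j,i}$ at level $j$.

Given $W^{j-1}$, use a new stream to draw $V_{j,i}$ from the model's conditional distribution of $V_j$ given $V_{j-1}=V_{j-1,i}$ and $Y=Y_i$. When $j=0$, condition on $Y$ only. Append a fixed-length binary code for $V_{j,i}$ to $W_i^{j-1}$. Apply Lemma 3 to the result, and call the neutral extension it provides $W^j$. Finally, fix $n$ larger than all $h+1$ integers provided by the lemma.

Consider a single time and omit its index. We check by induction that $(V_j,Y)$ has its model distribution, and that $Y$ and $W^j$ are conditionally independent given $V_j$. If this holds at level $j-1$, the construction gives
$$P\{V_j=v,\,Y=y\mid W^{j-1}\}=P\{V_j=v,\,Y=y\mid V_{j-1}\}, \tag{12}$$
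where the right side is computed in the model. For $j=0$ the same identity holds with no conditioning. Since $V_{j-1}$ is a function of $V_j$, the conditional distribution of $Y$ given $(W^{j-1},V_j)$ depends on $V_j$ only. A neutral extension preserves this property, which completes the induction.

In particular, $g_{W^j}=M_j(v)$ on the points that encode the node $v$, and
$$B_{W^j}=B_j:=B[M_j,Y].$$
Summing (12) over $y$, and conditioning successively on $W^{h-1},\ldots,W^j$, we also find that
$$V_h\text{ and }W^j\text{ are conditionally independent given }V_j. \tag{13}$$

Let $X$ be the completion of $W^h$, and let $\nu_\ell$ be the conditional distribution of $X_0$ given $V_{h,0}=\ell$. With $\hat g_n$ computed from $(X_i,Y_i)_{i=1}^n$, define for each selection
$$E_{j,\zeta}=\sum_vP\{V_j=v\}\int\varphi\big(\hat g_n(x),M_j(v)\big)\,d\nu_{\zeta(v)}(x).$$

*Step 2: changing the covariate distribution.* We show that every selection satisfies
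$$P\{(1-\epsilon)E_{j,\zeta}>B_j+\epsilon\}\le\frac1{2T}. \tag{14}$$
Let $w$ be a value of $W^j$ with positive probability, and let $v$ be the node it encodes. Let $\lambda_w$ be the conditional distribution of $W^h$ given $W^j=w$ and $V_h=\zeta(v)$. This event has positive probability by (13). For $y\in\mathcal Y$, let $\lambda_{w,y}$ be the conditional distribution of $W^h$ given $W^j=w$ and $Y=y$. If that event is null, condition on $W^j=w$ alone. The probability distribution
$$Q_w=(1-\epsilon)\lambda_w+\theta\sum_{y\in\mathcal Y}\lambda_{w,y}$$
is carried by words that begin with $w$, and $Q_w\ge\theta\lambda_{w,y}$ for every $y$.

Take a new stream $k$. Let $Z_i=1$ if $\xi_i^k,\ldots,\xi_{i-n+1}^k$ are all at most $\theta^{1/n}$, and let $Z_i=0$ otherwise. Then
$$P\{Z_i=1\}=\theta,\qquad P\{Z_1=\cdots=Z_n=1\}=\theta^{(2n-1)/n}\ge\theta^2 .$$
If $Z_i=1$, put $W_i''=W_i^h$. If $Z_i=0$, use another new stream to draw $W_i''$ from
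$$\frac{Q_w-\theta\lambda_{w,y}}{1-\theta},\qquad\text{where }(w,y)=(W_i^j,Y_i).$$
Given $(W^j,Y)=(w,y)$, the word $W''$ has distribution $Q_w$, which does not depend on $y$. Thus $W''$ is a neutral extension of $W^j$.

Complete $W''$ with the same stream that was used to complete $W^h$, and let $\mu''$ be the resulting covariate distribution. By (13), the distribution of $W^j$ given $V_j=v$ equals its distribution given $V_h=\zeta(v)$. Averaging $Q_w\ge(1-\epsilon)\lambda_w$ over $w$ therefore gives
$$\mu''\ge(1-\epsilon)\sum_vP\{V_j=v\}\,\nu_{\zeta(v)} .$$
The regression function of the new process equals $M_j(v)$ at $\nu_{\zeta(v)}$-almost every point.

On the event $\{Z_1=\cdots=Z_n=1\}$, the first $n$ observations of the new process coincide with $(X_i,Y_i)_{i=1}^n$. Hence $L_n(W'')\ge(1-\epsilon)E_{j,\zeta}$ on this event, which is independent of $E_{j,\zeta}$. By the choice of $W^j$ and $n$,
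$$\theta^2\,P\{(1-\epsilon)E_{j,\zeta}>B_j+\epsilon\}\le P\{L_n(W'')>B_j+\epsilon\}\le\eta .$$
This is (14).

*Step 3: one estimate for all levels.* By (14) and the union bound, there is a realization of the sample for which
$$E_{j,\zeta}\le\frac{B_j+\epsilon}{1-\epsilon}\qquad\text{for every selection }(j,\zeta).$$
Fix this realization and put $f_\epsilon(\ell)=\int\hat g_n\,d\nu_\ell\in K$. If $K$ is unbounded, the integral exists by the bound at level $h$ and the inequality $\varphi(a,z)\ge\|a-z\|$.

For each $j$, let $\zeta$ attain the maxima in the definition of $R_j(f_\epsilon)$. Jensen's inequality gives
$$R_j(f_\epsilon)\le E_{j,\zeta}\le\frac{B_j+\epsilon}{1-\epsilon}.$$
As $\epsilon\to0$ the functions $f_\epsilon$ remain bounded, either because $K$ is bounded or by the inequality for $j=h$. Any limit point $f$ satisfies $R_j(f)\le B_j$ for all $j$. This proves (ii). □

## References

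[1] Adams, T.M. (1997). Families of ergodic processes without consistent density or regression estimates. Preprint, as cited in [10].

[2] Adams, T.M. and Nobel, A.B. (1998). On density estimation from ergodic processes. *Ann. Probab.*, 26 794–804.

[3] Beiglböck, M. and Nutz, M. (2014). Martingale inequalities and deterministic counterparts. *Electron. J. Probab.*, 19, no. 95.

[4] Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, 28 125–155.

[5] Hanneke, S. (2021). Learning whenever learning is possible: universal learning under general stochastic processes. *J. Mach. Learn. Res.*, 22. arXiv:1706.01418.

[6] Kechris, A.S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

[7] Kuratowski, K. (1973). Applications of the Baire-category method to the problem of independent sets. *Fund. Math.*, 81 65–72.

[8] Morvai, G., Kulkarni, S.R. and Nobel, A.B. (1999). Regression estimation from an individual stable sequence. *Statistics*, 33 99–118.

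[9] Mycielski, J. (1964). Independent sets in topological algebras. *Fund. Math.*, 55 139–147.

[10] Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27 262–273.

[11] Nobel, A.B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli*, 12 251–269.

[12] Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *Proc. Mach. Learn. Res.*, 65 1704–1722.

[13] Steinwart, I., Hush, D. and Scovel, C. (2009). Learning from dependent observations. *J. Multivariate Anal.*, 100 175–194.

[14] Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5 595–620.

[15] Yakowitz, S., Györfi, L., Kieffer, J. and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivariate Anal.*, 71 24–41.

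[16] Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.
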